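# Optimal Bounds on Probable Intersectional Fairness: Two Classes versus Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Molina and Loiseau bound the $(1-\delta)$-quantile of intersectional unfairness by the sum of the marginal unfairness values plus $2\sqrt2\,s^*/\sqrt\delta$, where $s^*$ measures the dependence between the protected attributes. We determine how far this bound can be improved. If the number of classes is unrestricted, the best bound in these quantities is obtained exactly by replacing $2\sqrt2$ with $\sqrt2$. With three classes the sum is already unavoidable, even when $s^*=0$. With two classes it can be replaced by the Euclidean norm divided by $\sqrt\delta$, so that $d$ attributes accumulate like $\sqrt d$ instead of $d$. For balanced classifiers with individually small marginal unfairness, we find the optimal bound up to universal constants for every number of classes, outside one transition window in the binary case. In that window the optimal bound jumps, and we locate the jump exactly as $\delta\to0$.

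## 1 Introduction

A classifier can treat each protected attribute fairly and still discriminate against combinations of attributes [2]. These combinations are too numerous to audit one by one, so one would like to deduce intersectional guarantees from marginal ones.

Molina and Loiseau [1] give such a deduction. They compare two randomly drawn subgroups and study the $(1-\delta)$-quantile $\epsilon^*(\delta)$ of the disparity. Let $u_k^*$ be the marginal unfairness of attribute $k$. Their Theorem 3.2 gives

$$\epsilon^*(\delta)\le u_I+2\sqrt2\,\frac{s^*}{\sqrt\delta},\qquad u_I\le\sum_{k=1}^d u_k^*, \tag{1}$$

where $u_I$ is a sum of marginal disparities and $s^*$ measures the fluctuations of the pointwise total correlation. They report that the bound is loose in experiments, and they prove no matching example. This leaves open the following question: *what is the best guarantee that the marginal unfairness values and $s^*$ can give?*

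The answer decides how strict a marginal audit must be. To obtain a fixed guarantee from (1), each of the $d$ attributes must be held to a tolerance of order $1/d$. We show that this is necessary with three or more classes, whereas order $1/\sqrt d$ is necessary and sufficient with two.

**Contributions:** Let $u=(u_1,\dots,u_d)$ bound the marginal unfairness values, let $s$ bound $s^*$, and put $t=s/\sqrt\delta$ and $w=\min\{\|u\|_1,\|u\|_2/\sqrt\delta\}$. We prove that the best possible bound on $\epsilon^*(\delta)$ is as follows.

| Number of classes | Best possible bound | Precision |
|---|---|---|
| unrestricted | $\Vert u\Vert_1+\sqrt2\,t$ | exact |
| $m\ge3$ | $\min\{\log(m/\delta),\ \Vert u\Vert_1+t\}$ | universal constants |
| two, $w\le1/4$ | $\min\{\log(1/\delta),\ \Vert u\Vert_2+\min(\sqrt t,w)+t\}$ | universal constants |
| two, $w\ge4$ | $\min\{\log(1/\delta),\ 1+\Vert u\Vert_2^2+t\}$ | universal constants |

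The last three rows concern equally likely classes and $\delta\le1/10$, and their lower bounds assume $\|u\|_\infty\le\min\{s,1/2\}$. For balanced binary classifiers we also prove the explicit inequality $\epsilon^*(\delta)\le(\|u\|_2+2\sqrt2\,s^*)/\sqrt\delta$. Finally, we show that the two binary regimes are asymptotically separated by a sharp threshold at $\|u\|_2^2=2\delta\log2$.

**Further Related Works:** The log-ratio measure of unfairness is due to Foulds et al. [3], who show that intersectional fairness implies marginal fairness. Counterexamples to the converse appear in [2, 4], and [4] also shows that marginal effects can pile up. These works do not involve $s^*$. Later work studies the sample complexity of testing a tail measure of unfairness [5], or uses mutual information as the measure itself [6]. To our knowledge, (1) had been neither improved nor shown to be tight.

Our arguments concern the error of the naive Bayes formula. It is known that this formula can be accurate without independence: see Dawid, DeGroot and Mortera [7] on logarithmic opinion pools, and Zhang [8]. Our constructions use two standard devices, additive secret sharing and rounding through the vertices of a polytope in the style of Beck and Fiala [9].

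## 2 Setting and Models

### 2.1 Basic Setting

*Notational convention:* Logarithms are natural. We write $p$ for all probability mass functions, which are identified by their arguments. The symbols $\lesssim$ and $\asymp$ hide universal constants unless stated otherwise.

A *model* is a joint law of protected attributes $A=(A_1,\dots,A_d)$, with $d\ge2$, and a prediction $\hat Y$, all finitely valued. Every such law comes from a deterministic classifier, for instance with features $(A,\hat Y)$. A model is *balanced* if $\hat Y$ is uniform.

The following definitions are those of [1]. Let $A'$ be a conditionally independent copy of $A$ given $\hat Y$, and set

$$U=\Big|\log\frac{p(\hat Y\mid A)}{p(\hat Y\mid A')}\Big|,\qquad \epsilon^*(\delta)=\min\{\epsilon:\Pr(U>\epsilon)\le\delta\},$$

$$u_k^*=\max_{y,a_k,a_k'}\log\frac{p(y\mid a_k)}{p(y\mid a_k')},\qquad u_I=\max_y\sum_k\max_{a_k,a_k'}\log\frac{p(y\mid a_k)}{p(y\mid a_k')}.$$

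Let $\sigma$ and $\sigma_y$ be the standard deviations of

$$L=\log\frac{p(A)}{\prod_kp(A_k)}\qquad\text{and}\qquad L_y=\log\frac{p(A\mid\hat Y)}{\prod_kp(A_k\mid\hat Y)},$$

and let $s^*=(\sigma^{2/3}+\sigma_y^{2/3})^{3/2}$.

### 2.2 The Best Possible Bound

**Definition 2.1.** For $u\in[0,\infty)^d$ and $s\ge0$, let $\mathcal E_m(u,s,\delta)$ be the supremum of $\epsilon^*(\delta)$ over balanced models with $m$ classes such that $s^*\le s$ and $u_k^*\le u_k$ for all $k$.

In every upper bound below, $u$ and $s$ denote any such budgets for the model at hand. We abbreviate

$$v=\|u\|_2,\qquad t=s/\sqrt\delta,\qquad w=\min\{\|u\|_1,\ v/\sqrt\delta\}.$$

### 2.3 The Residual

Put $\imath(a,y)=\log\frac{p(y\mid a)}{p(y)}$ and $\imath_k(a_k,y)=\log\frac{p(y\mid a_k)}{p(y)}$. The *residual* is

$$Z=\imath(A,\hat Y)-\sum_k\imath_k(A_k,\hat Y).$$

Bayes' rule gives $Z=L_y-L$, and therefore

$$\operatorname{sd}(Z)\le\sigma+\sigma_y\le s^*. \tag{2}$$

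## 3 Limits of the Marginal Bound

### 3.1 Intersectional Unfairness when $s^*=0$

We begin with two examples in which the dependence term of (1) vanishes.

**Proposition 3.1.** For infinitely many $d$, there are balanced models with $s^*=0$ and

1. three classes, $u_k^*\le5/d$ for all $k$, and $\epsilon^*(0.1)\ge\log3$;
2. two classes, $u_k^*\le2/\sqrt d$ for all $k$, and $\epsilon^*(0.1)\ge1$.

*Proof.* In both models $A$ is uniform on its support and has uniform marginals, so $L$ is constant. To get $s^*=0$ it suffices to make $Z$ constant.

(1) Let $d=9n$ with $n\ge2$. Draw $A$ uniformly among the words of $\{1,2,3\}^d$ in which one letter occurs $5n$ times and another $4n$ times. The classifier outputs the letter occurring $4n$ times with probability $q$, and the absent letter otherwise.

By symmetry, $p(y\mid a_k)$ equals $4q/9$ if $y=a_k$ and $(9-4q)/18$ otherwise. Hence $Z$ is constant when

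$$\frac q{1-q}=\Big(\frac{8q}{9-4q}\Big)^{4n}.$$

The left side is larger at $q=3/4$. It is smaller at $q=9/10$, because $(4/3)^8>9$. Take a root in between. Then $u_k^*\le(\log9)/(4n)<5/d$, and $U=\log\frac q{1-q}>\log3$ with probability $2q(1-q)>0.18$.

(2) Let $d=8n^2$ with $n$ even. Draw $A$ uniformly from $\{a\in\{\pm1\}^d:|\sum_ka_k|=3n\}$. For $y=\pm1$, let $p(y\mid a)=e^{\beta y\sum_ka_k}/(2\cosh x)$ with $\beta=x/(3n)$.

Then $\mathbb E[\hat YA_k]=3\tanh(x)/(8n)$, and $Z$ is constant when this equals $\tanh\beta$. The difference of these two quantities changes sign between $x=1/2$ and $x=1$. At a root, $u_k^*=2\beta<2/\sqrt d$, and $U=2x>1$ with probability $1/(2\cosh^2x)>0.2$. ∎

These attributes are not independent. Thus the equivalence between $s^*=0$ and independence in [1, Eq. (5)] needs a full-support assumption, although (1) does not. Requiring full support would not change our lower bounds for $s>0$ (Remark B.2).

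### 3.2 Optimal Bounds for Multi-class Classifiers

**Theorem 3.2.** Every model with $m$ classes satisfies

$$\epsilon^*(\delta)\le\min\Big\{u_I+\sqrt2\,\frac{s^*}{\sqrt\delta},\ \log\frac{2m}\delta\Big\}. \tag{3}$$

Moreover, for all $u$, all $s>0$ and all $\delta\in(0,1/2)$,

$$\sup_m\mathcal E_m(u,s,\delta)=\|u\|_1+\sqrt2\,t.$$

*Sketch of proof.* We apply Chebyshev's inequality once to the residual, where [1] applies it separately to $L$ and $L_y$. In the matching model, all the marginal terms and the residual are driven by a single hidden bit. The full proof is in Appendices A.1 and B.2.

The matching model may use many classes. Up to constants and the logarithmic cap, three classes are enough.

**Theorem 3.3.** Let $m\ge3$, $0<\delta\le1/10$, $s>0$ and $\|u\|_\infty\le\min\{s,1/2\}$. Then

$$\mathcal E_m(u,s,\delta)\asymp\min\{\log(m/\delta),\ \|u\|_1+t\}.$$

*Sketch of proof.* As in Proposition 3.1(1), the attributes of a group often point to classes that the group never receives. This cancels most of their marginal correlation with $\hat Y$. It costs nothing in $s^*$, which only sees outcomes that occur. See Appendices B.3 and B.4.

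## 4 Refined Bounds for Binary Classifiers

### 4.1 A Euclidean Bound

A binary classifier that excludes a class is deterministic on that group, so it has no room for the cancellation above. This leads to a much stronger inequality.

**Theorem 4.1.** Every balanced binary model satisfies

$$\sqrt{\mathbb E[U^2]}\le\|u\|_2+2\sqrt2\,s,\qquad\text{hence}\qquad\epsilon^*(\delta)\le\frac{\|u\|_2+2\sqrt2\,s}{\sqrt\delta}.$$

Every binary model satisfies $\sqrt{\mathbb E[U^2]}\le C_\pi(\|u\|_2+s)$, where $C_\pi$ depends only on $\pi=\min_yp(y)$.

*Sketch of proof.* For a fixed group, we average the residual over the classes with weights $p(y)$ instead of $p(y\mid a)$. The first-order marginal terms cancel, leaving divergences of size $O(u_k^2)$. A weight on the groups compensates for the change of measure. See Appendices A.2 and A.3.

For instance, the budgets of Proposition 3.1(1) force $\epsilon^*(0.1)\le16/\sqrt d$ with two balanced classes, while they allow $\log3$ with three. Proposition 3.1(2) shows that the scaling in $d$ cannot be improved.

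### 4.2 The Optimal Bound and its Threshold

The dependence on $\delta$ is governed by a rigidity property. When $v$ and $s$ are small, almost every group receives either a nearly fair coin flip or a nearly deterministic decision.

**Proposition 4.2.** Consider a balanced binary model. Let $\eta>0$ be such that $\phi:=\min\{\eta,\eta^2\}\ge15v^2$. With probability at least $1-1000s^2/\phi^2$, the variable $\log p(\hat Y\mid A)$ is within $\eta$ of $0$ or of $-\log2$.

The proof is in Appendix A.4. It follows that $U$ is typically close to $0$ or to $\log2$, which explains the two regimes below.

**Theorem 4.3.** Let $0<\delta\le1/10$, $s>0$ and $\|u\|_\infty\le\min\{s,1/2\}$. Then

$$\mathcal E_2(u,s,\delta)\asymp\begin{cases}\min\{\log(1/\delta),\ v+\min(\sqrt t,w)+t\}&\text{if }w\le1/4,\\ \min\{\log(1/\delta),\ 1+v^2+t\}&\text{if }w\ge4.\end{cases}$$

The passage from one regime to the other is abrupt.

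**Theorem 4.4.** Consider a sequence of parameters $(d,u,s,\delta)$ with $\delta\to0$, $t\to0$, $\|u\|_\infty\le s$, $\|u\|_1\ge2$ and $v^2/\delta\to\kappa\in(0,\infty)$. Then

$$\mathcal E_2(u,s,\delta)\longrightarrow\begin{cases}0&\text{if }\kappa<2\log2,\\ \log2&\text{if }\kappa>2\log2.\end{cases}$$

*Sketch of proof of both theorems.* The upper bounds combine Proposition 4.2 with a bound on the probability that the two compared groups are of different kinds. Treating a small fraction $\zeta$ of the population deterministically costs about $4\zeta\log2$ of the budget $v^2$. It makes $U$ close to $\log2$ with probability about $2\zeta$, which gives the threshold. The lower bounds mix a common and a rare level of bias. The full proofs are in Appendices A.5, B.3 and B.5.

## 5 Discussion

In the generality in which it is stated, (1) loses only a factor of two in its dependence term. A larger gain requires more information, and knowing that the classifier is binary already gains a factor of order $\sqrt d$ in the marginal term at fixed $\delta$. Theorem 4.1 needs the same estimates as (1). It also applies to the grouped attributes of [1], with blocks in place of attributes.

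Our results have several limits:

- They are population statements and do not address the estimation of $s^*$.
- The lower bounds do not cover bounds that use further inputs, such as the mutual information correction or the moment generating functions also considered in [1].
- The general constructions enlarge the alphabets of the attributes. Proposition 3.1 needs only ternary or binary ones.
- We have not determined the optimal dependence on class imbalance, the optimal bound for fixed $m$ when $\|u\|_\infty>\min\{s,1/2\}$, or the position of the jump for fixed $\delta$.

## A Proofs of the Upper Bounds

We use the following standard facts.

- If $X\in[a,b]$, then $\operatorname{Var}X\le(b-\mathbb EX)(\mathbb EX-a)\le(b-a)^2/4$.
- If $X\in[a,b]$, then $\log\mathbb Ee^X\le\mathbb EX+(b-a)^2/8$ (Hoeffding's lemma).
- $\mathrm{KL}\ge2\,\mathrm{TV}^2$ (Pinsker's inequality).
- $r\log^2r\le(r-1)^2$ for $r\ge0$.

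### A.1 Proof of (3)

Let $Z'$ be the residual at $(A',\hat Y)$. Then $U\le u_I+|Z-Z'|$, and by (2),

$$\mathbb E(Z-Z')^2=2\,\mathbb E\operatorname{Var}(Z\mid\hat Y)\le2(s^*)^2.$$

Markov's inequality gives the first bound.

If $U>\epsilon$, then one of $p(\hat Y\mid A)$ and $p(\hat Y\mid A')$ is below $e^{-\epsilon}$. Each of these events has probability at most $me^{-\epsilon}$, which gives the second bound. This also proves the upper bound in Theorem 3.3. ∎

### A.2 A Weighted Information Inequality

Call a group $a$ *mixed* if $p(y\mid a)>0$ for all $y$. For a mixed group, define

$$K(a)=-\sum_yp(y)\,\imath(a,y),\qquad \frac1{\omega(a)}=\sum_y\frac{p(y)^2}{p(y\mid a)},\qquad \bar Z(a)=\sum_yp(y)\big(Z(a,y)-\mathbb EZ\big).$$

Jensen's inequality gives $0\le K\le\log(1/\omega)$. On the other groups we set $\omega=0$. Any expression carrying a weight that vanishes on these groups is read as $0$ there. Write $\bar\omega=\mathbb E\,\omega(A)$ and $I=\mathbb E\,\imath(A,\hat Y)\ge0$.

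**Lemma A.1.**

1. On mixed groups, $-\bar Z\ge K-\frac34v^2$. Moreover, $\mathbb E[\omega\bar Z^2]\le s^2$.
2. If $\psi(a)\in[0,1]$ vanishes outside the mixed groups, then
$$\mathbb E[\psi\,(K+I)]\le\frac{v^2}4+s\sqrt{\mathbb E[\psi^2/\omega]-(\mathbb E\psi)^2}.$$

*Proof.* Let $K_k(a_k)=-\sum_yp(y)\,\imath_k(a_k,y)\ge0$ and $I_k=\mathbb E\,\imath_k(A_k,\hat Y)\ge0$. Since $\mathbb EZ=I-\sum_kI_k$, every mixed group satisfies

$$K(a)+I=D(a)-\bar Z(a),\qquad D(a):=\sum_k\big(K_k(a_k)+I_k\big)\ge0. \tag{4}$$

We first bound $D$. Fix $k$ and $y$, and let $\Lambda_y(\lambda)=\log\mathbb E\,e^{\lambda\imath_k(A_k,y)}$, so that $\Lambda_y(0)=\Lambda_y(1)=0$. The variable $\imath_k(A_k,y)$ lies in an interval of length $u_k$. Hence $\Lambda_y''$, which is its variance under a tilted law, is at most $u_k^2/4$. Therefore

$$I_k+\mathbb EK_k=\sum_yp(y)\big(\Lambda_y'(1)-\Lambda_y'(0)\big)\le u_k^2/4,$$

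and $\mathbb ED\le v^2/4$.

Next, $|\imath_k|\le u_k$, because $p(y)$ is an average of the $p(y\mid a_k)$. Hoeffding's lemma applied to $\sum_yp(y)e^{\imath_k(a_k,y)}=1$ gives $K_k\le u_k^2/2$. Thus $D\le\frac34v^2$ everywhere, and (4) gives the first claim.

On a mixed group,

$$\bar Z(a)=\mathbb E[e^{-\imath}(Z-\mathbb EZ)\mid A=a],\qquad\mathbb E[e^{-\imath}\mid A=a]=1,\qquad\mathbb E[e^{-2\imath}\mid A=a]=1/\omega(a).$$

The conditional Cauchy–Schwarz inequality gives $\mathbb E[\omega\bar Z^2]\le\operatorname{Var}Z\le s^2$.

The same identities give $\mathbb E[\psi\bar Z]=\operatorname{Cov}(\psi e^{-\imath},Z)$ and $\operatorname{Var}(\psi e^{-\imath})=\mathbb E[\psi^2/\omega]-(\mathbb E\psi)^2$. To obtain (2) of the lemma, multiply (4) by $\psi$, take expectations and apply Cauchy–Schwarz. ∎

### A.3 Proof of Theorem 4.1

**Balanced case.** Label the classes $\pm1$. On a mixed group write $p(y\mid a)=e^{yx}/(2\cosh x)$ with $x=x(a)$. Then

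$$K=\log\cosh x,\qquad\omega=1/\cosh^2x,\qquad\imath=yx-K.$$

We have

$$\omega x^2\le x\tanh x\le2K\le\min\{x^2,2|x|\}. \tag{5}$$

The first inequality is $|x|\le\sinh|x|\cosh x$. The other two follow from $K=\int_0^{|x|}\tanh$, the concavity of $\tanh$ on $[0,\infty)$, and $\tanh z\le\min\{z,1\}$.

Choose $\psi=\omega x^2/(2K)$, with $\psi=1$ at $x=0$ and $\psi=0$ on deterministic groups. By (5),

$$\omega\max\{1,|x|/2\}\le\psi\le1,\qquad\psi^2\sinh^2x=\omega x^2\Big(\frac{x\tanh x}{2K}\Big)^2\le\omega x^2.$$

Put $V_1=\mathbb E[\omega x^2]$, $V_2=2I\,\mathbb E\psi$ and $V=V_1+V_2$. The left side of Lemma A.1(2) equals $V/2$.

Pinsker's inequality gives $1-\bar\omega\le2I$, so $\operatorname{Var}\psi\le\mathbb E\psi\,(1-\mathbb E\psi)\le V_2$. The quantity under the square root in the lemma is therefore

$$\mathbb E[\psi^2\sinh^2x]+\operatorname{Var}\psi\le V.$$

We obtain $V/2\le v^2/4+s\sqrt V$, and so

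$$\sqrt V\le v/\sqrt2+2s. \tag{6}$$

We now show that $\operatorname{Var}\imath\le V$. First, $\mathbb E\operatorname{Var}(\imath\mid A)=V_1$. Second, let $H(a)$ be the entropy of $p(\cdot\mid a)$. The variable $\mathbb E[\imath\mid A]=\log2-H(A)$ lies in $[0,\log2]$ and has mean $I$, so its variance is at most $I\,\mathbb EH$. This is at most $V_2$, because $H\le2\psi$ on every group:

- On a deterministic group, $H=0$.
- If $|x|\le1$, then $\omega>0.4$, so $H\le\log2<2\omega\le2\psi$.
- If $|x|>1$, then $\omega\ge3e^{-2|x|}$, so $H\le(1+2|x|)e^{-2|x|}\le|x|\omega\le2\psi$.

Finally, $\mathbb EU^2=2\,\mathbb E\operatorname{Var}(\imath\mid\hat Y)\le2V$. The claim follows from (6) and Markov's inequality.

**General case.** Here implied constants depend on $\pi$. Let $q=q(a)$ be the conditional probability of a class whose overall probability is $\pi$. With $N=\pi^2+(1-2\pi)q\in[\pi^2,1]$, direct computation gives

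$$\omega=q(1-q)/N,\qquad1-\omega=(q-\pi)^2/N.$$

Pinsker's inequality gives $I\gtrsim1-\bar\omega$. Put $z^2=\bar\omega(1-\bar\omega)$. Lemma A.1(2) with $\psi=\omega$ yields $z^2\lesssim v^2+sz$, so $z\lesssim v+s$.

If $\bar\omega\ge1/2$, then $r\log^2r\le(r-1)^2$ gives

$$\mathbb EU^2\le2\,\mathbb E\imath^2\le\frac{2\,\mathbb E(q-\pi)^2}{\pi(1-\pi)}\lesssim z^2.$$

If $\bar\omega<1/2$, let $q'=\min\{q,1-q\}$. Then $q'\le2\omega$, and $\pi\log(1/q')\le K+\log2$ on mixed groups. Hence

$$\mathbb EU^2\le2\,\mathbb E\log^2p(\hat Y\mid A)\le2\,\mathbb E[q'\log^2q'+q'^2]\lesssim z^2+\mathbb E[\omega K^2].$$

The weight $\psi=\omega K$ is at most $\omega\log(1/\omega)\le1$. With this weight the lemma gives $\mathbb E[\omega K^2]\le v^2/4+s\sqrt{\mathbb E[\omega K^2]}$, so $\mathbb E[\omega K^2]\le(v/2+s)^2$. ∎

### A.4 Proof of Proposition 4.2

Let $F$ be the event that $\log p(\hat Y\mid A)$ is at distance more than $\eta$ from both $0$ and $-\log2$. By Lemma A.1(1), it suffices to prove that

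$$\Pr(F\mid A=a)\le1000\,\omega(a)\bar Z(a)^2/\phi^2. \tag{7}$$

The left side vanishes on deterministic groups. It also vanishes when $|x|\le\eta/2$, since $|\log(2p(y\mid a))|=|yx-K|\le2|x|$. Assume therefore that $|x|>\eta/2$.

As functions of $|x|$, the ratio $K/|x|$ is nondecreasing by convexity, and $K/x^2$ is nonincreasing by (5). Since $\log\cosh1>0.4$,

$$K\ge0.4\min\{|x|,x^2\}\ge\phi/10\ge\tfrac32v^2.$$

Lemma A.1(1) then gives $|\bar Z|\ge K/2$.

If $|x|\le1$, then $\omega\bar Z^2\ge0.4\,(\phi/20)^2=\phi^2/1000$, and (7) holds.

If $|x|>1$, then $|\bar Z|\ge|x|/5\ge\max\{1,\eta\}/10$. The variable $1-p(\hat Y\mid A)$ has conditional mean $\omega/2$ and exceeds $1-e^{-\eta}$ on $F$. By Markov's inequality,

$$\Pr(F\mid A=a)\le\frac{\omega}{\min\{1,\eta\}}\le\frac{100\,\omega\bar Z^2}{\min\{1,\eta\}\max\{1,\eta\}^2}\le\frac{100\,\omega\bar Z^2}{\phi^2}.\qquad∎$$

### A.5 Upper Bounds in Theorems 4.3 and 4.4

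**Theorem 4.3.** The logarithmic cap comes from (3). Take $\phi=15v^2+64t$ and $\eta=\max\{\phi,\sqrt\phi\}$. Applying Proposition 4.2 to $A$ and to $A'$ gives

$$\Pr\big(\operatorname{dist}(U,\{0,\log2\})>2\eta\big)\le\delta/2. \tag{8}$$

Thus $\epsilon^*(\delta)\le\log2+2\eta\lesssim1+v^2+t$ for every $w$.

Now let $w\le1/4$. Then $v\le1/4$ and $\eta\asymp v+\sqrt t+t$. Inequality (3) and Theorem 4.1 give $\epsilon^*(\delta)\le w+2\sqrt2\,t$, so it remains to show $\epsilon^*(\delta)\lesssim\eta$.

If $\eta\ge1/20$, this follows from the bound just stated. Otherwise $t<10^{-4}$, and the same two results at level $\delta/2$ give

$$\epsilon^*(\delta/2)\le\sqrt2\,w+4t<\tfrac12<\log2-2\eta.$$

Together with (8), this yields $\Pr(U>2\eta)\le\delta$. ∎

**Theorem 4.4.** All $o(1)$ terms here are uniform over the admissible models. From (8), $\limsup\mathcal E_2\le\log2$ for every $\kappa$.

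Suppose that $\kappa<2\log2$. On a mixed group, with $\tau=\tanh|x|$,

$$\omega K+\mathbb E[\imath\mid A=a]=\tau(|x|-\tau K)\ge\tau(|x|-K)=\tau\log(1+\tau)\ge(1-\omega)\log2.$$

On a deterministic group both ends equal $\log2$. Hence, with $z^2=\bar\omega(1-\bar\omega)$,

$$\mathbb E[\omega(K+I)]\ge\bar\omega\,(\mathbb E[\omega K]+I)\ge z^2\log2.$$

Lemma A.1(2) with $\psi=\omega$ gives $z^2\log2\le v^2/4+sz$. Since $s=o(\sqrt\delta)$ and $\delta\to0$,

$$\min\{\bar\omega,1-\bar\omega\}\le\Big(\frac\kappa{4\log2}+o(1)\Big)\delta.$$

Apply Proposition 4.2 with $\phi=15v^2+\sqrt t$ and $\eta=\sqrt\phi\to0$. The exceptional probability is at most $1000\,t\delta=o(\delta)$.

Let $F_0$ and $F_1$ be the events that $\log p(\hat Y\mid A)$ is within $\eta$ of $0$ and of $-\log2$ respectively. We have $\omega(A)=4p(\hat Y\mid A)(1-p(\hat Y\mid A))$, so $\omega=o(1)$ on $F_0$ and $\omega=1-o(1)$ on $F_1$. Therefore

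$$\Pr(F_0)\le(1+o(1))(1-\bar\omega),\qquad\Pr(F_1)\le(1+o(1))\,\bar\omega.$$

Outside the exceptional events, $U>2\eta$ requires that one of $(A,\hat Y)$ and $(A',\hat Y)$ lies in $F_0$ and the other in $F_1$. So, eventually,

$$\Pr(U>2\eta)\le2\min\{\Pr(F_0),\Pr(F_1)\}+o(\delta)\le\Big(\frac\kappa{2\log2}+o(1)\Big)\delta<\delta.\qquad∎$$

## B Proofs of the Lower Bounds

Throughout, $s>0$. We use the fact that $\Pr(U\ge\epsilon)>\delta$ implies $\epsilon^*(\delta)\ge\epsilon$.

### B.1 Two Tools

A *latent model* consists of a finitely valued pair $(G,\hat Y)$ and functions $B_1,\dots,B_d$ of $G$. Its quantities $U$, $u_k^*$ and $Z$ are defined with $G$ in place of $A$ and $B_k$ in place of $A_k$. The first lemma shows that it is enough to build latent models with a small residual.

**Lemma B.1.** If a latent model has $\operatorname{sd}(Z)<s$, then there is a model with $s^*<s$, the same $u_k^*$, and the same laws of $\hat Y$ and $U$.

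*Proof.* Let $r(g)=p(g)/\prod_kp(B_k(g))$ and fix $\eta>0$. Choose positive integers $n(g)$ such that $\log(r(g)/n(g))$ varies by at most $\eta$ over $g$. Let $M=\sum_gn(g)$, and partition $\mathbb Z/M\mathbb Z$ into cells $C_g$ of sizes $n(g)$.

Given $(G,\hat Y)$, draw $R$ uniformly from $C_G$. Draw $R_1$ independently and uniformly from $\mathbb Z/M\mathbb Z$, and put $R_2=R-R_1$. Set $A_1=(B_1,R_1)$, $A_2=(B_2,R_2)$, and $A_k=B_k$ for $k>2$.

Each $R_i$ alone is uniform and independent of $(G,\hat Y)$, so $p(y\mid A_k)=p(y\mid B_k)$. The vector $A$ determines $G$ and is independent of $\hat Y$ given $G$, so $p(y\mid A)=p(y\mid G)$. Thus $u_k^*$, $Z$ and the law of $U$ are unchanged.

Moreover,

$$p(A)=\frac{p(G)}{Mn(G)},\qquad\prod_kp(A_k)=M^{-2}\prod_kp(B_k),$$

so $L=\log(Mr(G)/n(G))$. Hence $\sigma\le\eta$ and $\sigma_y\le\operatorname{sd}(Z)+\eta$. It remains to take $\eta$ small. ∎

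**Remark B.2.** The resulting model can be given full support by mixing it with a small amount of the law $p(y)\prod_kp(a_k)$. This moves each $p(y\mid a_k)$ towards $p(y)$, so no $u_k^*$ increases. The quantity $s^*$ varies continuously, since $r\log^2r\to0$ as $r\to0$. Any strict inequality $\Pr(U>\epsilon)>\delta$ persists.

**Lemma B.3.** Let $P_k$ be laws on finite sets. Let $f_k$ map these sets to $\mathbb R^r$, with each coordinate ranging in an interval of length at most $b$. There is a coupling $(X_1,\dots,X_d)$ of the $P_k$ under which each coordinate of $\sum_kf_k(X_k)$ has variance at most $rb^2/4$.

*Proof.* Consider the polytope of tuples of laws $(Q_k)$ satisfying $\sum_k\mathbb E_{Q_k}f_k=\sum_k\mathbb E_{P_k}f_k$. At a vertex, at most $r$ of the $Q_k$ are not point masses. Indeed, there would otherwise be $r+1$ linearly independent two-sided perturbations, and some nonzero combination of them would preserve the $r$ constraints.

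Write $(P_k)$ as a mixture of vertices. Draw a vertex, and then draw the $X_k$ independently from it. The conditional mean of the sum is constant, and at most $r$ of its terms are random. ∎

### B.2 Lower Bound in Theorem 3.2

Write $\operatorname{logit}z=\log\frac z{1-z}$. Choose the following parameters in order:

- a rational $\lambda\in(0,1)$ with $2\lambda(1-\lambda)$ slightly above $\delta$;
- rationals $\alpha_k\in(0,\lambda]$ such that $\theta_k=\operatorname{logit}\lambda-\operatorname{logit}\alpha_k$ is at most $u_k$ and close to it;
- integers $j_0>j_1\ge1$ such that $\Delta=\log(j_0/j_1)-\|\theta\|_1$ is positive and slightly below $s/\sqrt{\lambda(1-\lambda)}$;
- an integer $m$ such that each $\alpha_km$ is an integer in $[j_1,m-j_0]$.

Draw $F\sim\mathrm{Bernoulli}(\lambda)$ and a uniform subset $T\subset[m]$ of size $j_F$. Let $B_k$ be uniform among the subsets of size $\alpha_km$ that contain $T$ if $F=1$, and that avoid $T$ if $F=0$. Put $G=(F,T,B_1,\dots,B_d)$, and let $\hat Y$ be uniform on $T$ given $G$.

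The law is invariant under permutations of the classes. So $\hat Y$ is uniform and independent of $F$, and

$$p(y\mid B_k)=\frac{\lambda}{\alpha_km}\ \text{ if }y\in B_k,\qquad p(y\mid B_k)=\frac{1-\lambda}{(1-\alpha_k)m}\ \text{ otherwise}.$$

It follows that $u_k^*=\theta_k$ and $Z=\Delta F+\text{const}$, so $\operatorname{sd}(Z)<s$.

Finally, $U=\|\theta\|_1+\Delta$ with probability $2\lambda(1-\lambda)>\delta$. This value can be made arbitrarily close to $\|u\|_1+\sqrt2\,t$. Lemma B.1 completes the proof. ∎

### B.3 The Dependence Term

From now on $\delta\le1/10$, so that $2\delta(1-\delta)>\delta$.

**Lemma B.4.** For all $m\ge2$ and all $u$, we have $\mathcal E_m(u,s,\delta)\gtrsim\min\{t,\log(m/\delta)\}$.

*Proof.* Take the $B_k$ constant. Let $G$ be a random probability vector on $[m]$ whose entries are uniformly permuted, and draw $\hat Y$ from $G$. Then $\hat Y$ is uniform and $Z=\log(mG_{\hat Y})$. By symmetry, $U$ is the absolute difference of two independent copies of $Z$.

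*Case $t\le2$.* Let $\tau=t/4$. With probability $\delta m/(2\lfloor m/2\rfloor)$, give $G$ exactly $\lfloor m/2\rfloor$ entries equal to each of $(1+\tau)/m$ and $(1-\tau)/m$, and one entry $1/m$ if $m$ is odd. Otherwise let $G$ be the uniform vector.

Then $Z=0$ with probability $1-\delta$, and $\tau/2\le|Z|\le2\tau$ otherwise. So $\operatorname{sd}(Z)\le s/2$, and $U\ge t/8$ with probability at least $2\delta(1-\delta)$.

*Case $t>2$.* Let

$$\epsilon=\min\Big\{\frac t2,\log\frac{m-1}\delta\Big\}\ge1,\qquad j=\min\{m-1,\lfloor e^\epsilon/2\rfloor\},\qquad\rho=je^{-\epsilon}\in[\delta,\tfrac12].$$

With probability $\delta/\rho$, give $G$ one entry $1-\rho$ and $j$ entries $e^{-\epsilon}$. Otherwise let $G$ be a point mass.

Then $G_{\hat Y}=e^{-\epsilon}$ with probability $\delta$, and $G_{\hat Y}\ge1/2$ otherwise. So $U\ge\epsilon-\log2\ge0.3\epsilon$ with probability at least $2\delta(1-\delta)$. Also

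$$\operatorname{Var}Z\le\mathbb E\log^2G_{\hat Y}\le\delta\epsilon^2+\delta\rho<s^2.$$

In both cases Lemma B.1 applies. ∎

### B.4 Lower Bound in Theorem 3.3

By Lemma B.4, we may assume $u\ne0$, and it suffices to reach

$$\epsilon=\min\{\|u\|_1/5,\ \tfrac14\log(m/\delta)\}.$$

**Parameters.** Put $\theta_k=5\epsilon u_k/\|u\|_1\le u_k$ and $h=\lfloor m/3\rfloor$, so that $h/m\in[1/5,1/3]$. Define $\lambda_k$ by $\operatorname{logit}\lambda_k=\operatorname{logit}(h/m)+\theta_k$. Since $\theta_k\le1/2$, we have $\lambda_k\in[1/5,1/2]$.

Let $j=\min\{h,\lfloor e^\epsilon\rfloor\}$, $z=je^{-\epsilon}\le1$ and $\rho=z/(1+z)\le1/2$. As $m/\delta\ge30$,

$$z\ge\min\{\tfrac12,\ \tfrac\delta5(m/\delta)^{3/4}\}>2\delta,\qquad\text{so}\qquad2\rho(1-\rho)\ge z/2>\delta.$$

**Construction.** Fix disjoint subsets $T^+,T^-,T^0$ of $[m]$, each of size $h$. Let $J$ equal one fixed element of $T^+$ with probability $1-\rho$. Let it equal each of $j$ fixed elements of $T^-$ with probability $\rho/j=(1-\rho)e^{-\epsilon}$.

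Independently of $J$, draw $X_k\in\{T^+,T^-,T^0\}$ with

$$\Pr(X_k=T^+)=\lambda_k+\rho/5,\qquad\Pr(X_k=T^-)=\lambda_k-(1-\rho)/5.$$

These two numbers are nonnegative and sum to at most $1$. Couple the $X_k$ by Lemma B.3, with $r=2$ and $f_k=\theta_k(\mathbf 1[X_k=T^+],\mathbf 1[X_k=T^-])$.

Let $\Pi$ be an independent uniform permutation of $[m]$. Put $\hat Y=\Pi(J)$, $B_k=\Pi(X_k)$ and $G=(\Pi,X_1,\dots,X_d)$.

**Verification.** The prediction $\hat Y$ is uniform and independent of $J$, and $\Pr(\hat Y\in B_k)=\Pr(J\in X_k)=\lambda_k$. As in B.2, symmetry gives $u_k^*=\theta_k$ and

$$Z=\epsilon\,\mathbf 1[J\in T^+]-\sum_k\theta_k\mathbf 1[J\in X_k]+\text{const}.$$

Since $\|\theta\|_1/5=\epsilon$, the conditional mean $\mathbb E[Z\mid J]$ is constant. Hence $\operatorname{Var}Z\le\|\theta\|_\infty^2/2<s^2$. Finally, $U=\epsilon$ with probability $2\rho(1-\rho)>\delta$. Apply Lemma B.1. ∎

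### B.5 Lower Bounds in Theorems 4.3 and 4.4

**Lemma B.5.** Let $\|u\|_\infty\le s$ and $0\le\beta_k\le u_k/2$. Let $(\tau,\mu)\in[0,1]\times[-1,1]^d$ be a finitely valued random pair with $\mathbb E[\tau\mu_k]=\tanh\beta_k$ for all $k$. Put $c=\sum_k\beta_k\mu_k$, and let $\xi$ be a sign with $\mathbb E[\xi\mid\tau,\mu]=\tau$. Suppose that

$$Z_0=\log(1+\tau\xi)-c\,\xi$$

has variance at most $s^2/2$. Then there is a balanced binary model within the budgets $(u,s)$ in which $U$ is the absolute difference of two independent copies of $\log(1+\tau\xi)$.

*Proof.* Given $(\tau,\mu)$, and independently of $\xi$, use Lemma B.3 to draw $X\in\{\pm1\}^d$ with mean $\mu$ and $\operatorname{Var}(\sum_k\beta_kX_k)\le s^2/4$. Let $S$ be an independent uniform sign. Put $B_k=SX_k$, $\hat Y=S\xi$ and $G=(\tau,\mu,X,S)$.

Then $p(\hat Y\mid G)=(1+\tau\xi)/2$, which is independent of $\hat Y$. The uniform signs $B_k$ and $\hat Y$ have correlation $\tanh\beta_k$, so $p(y\mid B_k)=e^{\beta_kyB_k}/(2\cosh\beta_k)$ and $u_k^*=2\beta_k$. Finally,

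$$Z=\log(1+\tau\xi)-\xi\sum_k\beta_kX_k+\text{const}.$$

Conditioning on $(\tau,\mu,\xi)$ gives $\operatorname{Var}Z\le\operatorname{Var}Z_0+s^2/4<s^2$. Apply Lemma B.1. ∎

We will use the identity $\log(1+\xi\tanh x)=\xi x-\log\cosh x$. Put $\Gamma=\sum_k\beta_k\tanh\beta_k$. Since $u_k\le1/2$, the choice $\beta=u/2$ gives $0.24v^2\le\Gamma\le0.25v^2$. Scaling $\beta$ down gives every smaller positive value of $\Gamma$.

Lemma B.4 supplies the term $t$ in Theorem 4.3, so we may assume $u\ne0$. If $v<20\|u\|_\infty$, then $v<10$ and $v\le w<20t$. In that case every term in the theorem other than the cap is $O(t)$, and we are done. Assume from now on that $\|u\|_\infty\le v/20$. It suffices to reach each remaining term separately, up to the cap.

**The terms $v$ and $v^2$.** Let $x=\frac15\min\{\max(v,v^2),\log(1/\delta)\}$. Then $x\tanh x\le\min\{x,x^2\}\le v^2/5$, so we can scale $\beta$ to obtain $\Gamma=x\tanh x$. This forces $\beta_k\le x$ for every $k$.

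Take the constants $\tau=\tanh x$ and $\mu_k=\tanh(\beta_k)/\tau$. Then $c=x$, and $Z_0$ is constant. Moreover, $U=2x$ with probability

$$\frac1{2\cosh^2x}\ge\frac{\delta^{2/5}}2>\delta.$$

**Two levels.** For the remaining terms take $\beta=u/2$. With probability $\zeta$, use the *rare level*

$$\tau=\tau_1,\qquad\mu_k=c_1/\|\beta\|_1.$$

Otherwise use the *common level*

$$\tau=\tanh x,\qquad\mu_k=\frac{\tanh\beta_k-\zeta\tau_1c_1/\|\beta\|_1}{(1-\zeta)\tanh x}.$$

Then $\mathbb E[\tau\mu_k]=\tanh\beta_k$. We require

$$\zeta\tau_1c_1+(1-\zeta)\,x\tanh x=\Gamma,\qquad0\le c_1\le\|\beta\|_1,\qquad\|\beta\|_\infty\le(1-\zeta)\tanh x. \tag{9}$$

Under (9), both terms of the numerator above lie in $[0,\|\beta\|_\infty]$, because $\Gamma\le\|\beta\|_1\|\beta\|_\infty$. So $|\mu_k|\le1$ at both levels. Also $c=c_1$ at the rare level and $c=x$ at the common level.

In the next two cases we will have $\zeta=\delta$, $v\le1/4$, and $\zeta\tau_1c_1\le v^2/16$ for $x\le v$. The left side of the equation in (9) is then below $\Gamma$ at $x=0.4v$ and above $\Gamma$ at $x=v$. So it has a root $x\in[0.4v,v]$. The last condition in (9) follows from $\|\beta\|_\infty\le v/40$.

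**The term $\min(\sqrt t,w)$, for $w\le1/4$.** Let $c_1=\frac14\min\{\sqrt t,w\}$. If $c_1\le2v$, the term $v$ already covers this case.

Otherwise take $\tau_1=\tanh c_1$ and $\zeta=\delta$. Then $c_1\le\|\beta\|_1$ and $\zeta\tau_1c_1\le\delta w^2/16\le v^2/16$, so (9) holds.

The variable $Z_0$ equals $-\log\cosh c_1$ at the rare level and $-\log\cosh x$ at the common level. These values differ by at most $c_1^2/2\le t/32$, so $\operatorname{Var}Z_0\le\delta(t/32)^2<s^2/2$.

The function $y\mapsto y-\log\cosh y$ has derivative at least $1/2$ on $[-c_1,c_1]$. Hence $U\ge(c_1-x)/2\ge c_1/4$ whenever the two copies have different levels. This happens with probability $2\delta(1-\delta)>\delta$.

**The term $1$, for $w\ge4$.** If $v\ge1/10$, the term $v$ already gives a constant.

Otherwise take $\tau_1=1$, $c_1=\log(2\cosh x)$ and $\zeta=\delta$. For $x\le v$ we have $c_1\le1\le\|\beta\|_1$ and $\zeta c_1\le\delta\le v^2/16$, so (9) holds.

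At the rare level $\xi=1$, so $Z_0=-\log\cosh x$ at both levels. When the two copies have different levels, $U\ge\log2-x>1/2$. This completes the proof of Theorem 4.3. ∎

**Theorem 4.4 for $\kappa>2\log2$.** Fix $\kappa'\in(2\log2,\kappa)$, and use the last construction with $\zeta=\kappa'\delta/(4\log2)$.

Here $\Gamma\sim\kappa\delta/4$, so the equation in (9) has a root $x\sim\frac12\sqrt{(\kappa-\kappa')\delta}$. The other two conditions hold eventually, because $c_1\to\log2<1\le\|\beta\|_1$ and $\|\beta\|_\infty\le s=o(\sqrt\delta)$.

Again $Z_0$ is constant. We have $U\ge\log2-x$ with probability at least $2\zeta(1-\zeta)$, which eventually exceeds $\delta$. Hence $\liminf\mathcal E_2\ge\log2$, matching Appendix A.5. ∎
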